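\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defi}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}[section]
\newcommand{\Ra}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Which Fourier modes control the suspension bridge model of Lazer and McKenna under impulses, delays, and non-local conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent{\bf Abstract.} Zouhair and Leiva studied the controllability of the Lazer--McKenna bridge with impulses, delay and non-local conditions, using a force that acts on all Fourier modes. We determine how far this force can be reduced. We consider perturbations for which the problem is well posed and the delay term is bounded by a function of the delayed state. A finite set of modes gives approximate controllability under all of them if and only if it lies in no proper set of modes satisfying a certain inequality of Jensen type. The three lowest modes have this property, and no other set of at most three modes has it. If the third mode is underdamped, the two lowest modes approximately control the unperturbed bridge in large time, but one impulse destroys this on every horizon. For delay terms that depend only on time and on the delayed state, exact controllability under all the perturbations holds if and only if the first mode and all but finitely many others are actuated.\\[3pt]
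{\bf Keywords.} Lazer--McKenna model, finite-dimensional control, saturation, obstructions to controllability, impulses, delays, non-local conditions.\\[3pt]
{\bf AMS (MOS) subject classification:} Primary 93B05; Secondary 34K35, 93C20.}

\section{Introduction}

Mechanical structures suffer sudden shocks and react to their own past. It is therefore natural to ask whether a controllable model stays controllable when impulses, delays and non-local conditions are added to it. When the control is as rich as the state, the answer is usually positive. This paper finds, for a suspension bridge, the point at which it becomes negative.

Lazer and McKenna \cite{LM} described the deflection of the deck by
\begin{equation}\label{LM}
\left\{\begin{array}{ll}
w''+cw'+dw_{xxxx}+kw^+=p(t,x),& 0<x<1,\\
w=w_{xx}=0,& x=0,1,
\end{array}\right.
\end{equation}
where $c,d,k>0$ and $w^+=\max(w,0)$ is the force of hangers that can pull but cannot push. Leiva \cite{L} gave conditions for exact controllability by a force $u(t)\in L^2(0,1)$, and two further exact controllability problems were studied by duality and degree theory in \cite{Y}. Zouhair and Leiva \cite{ZL} added the perturbations mentioned above. With $z=(w,w')$ and $z_t(s)=z(t+s)$ for $-r\le s\le0$, we write their system as
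\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w''+cw'+dw_{xxxx}+kw^+=p+u+f(t,z_t,u),& t\in(0,T],\ t\ne t_j,\\[1mm]
z(s)+\mathfrak G(z_{\tau_1},\dots,z_{\tau_l})(s)=\rho(s),& s\in[-r,0],\\[1mm]
w'(t_j^+)=w'(t_j^-)+I_j(z(t_j^-)),& j=1,\dots,m,
\end{array}\right.
\end{equation}
with the boundary conditions of \eqref{LM}. Here $0<t_1<\dots<t_m<T$, $0<\tau_1<\dots<\tau_l<r<T$, and $p$ is continuous and bounded. (We do not let $I_j$ depend on $u(t_j)$, which is undefined for an $L^2$ control.) In \cite{ZL}, approximate controllability is obtained under a growth condition and exact controllability under a smallness condition. Both proofs start from the controllability of the linear beam, and the control acts on every mode.

We let the control act only on the modes $\sin n\pi x$ with $n$ in a set $J$. If even one mode is missing, the linear beam is not approximately controllable, and the missing modes must be moved by the hangers. For the perturbations specified in Section 2, we prove the following.
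\begin{itemize}
\item A necessary and sufficient condition for a finite set $J$ to give approximate controllability under all the perturbations (Theorem \ref{main}). It does not depend on $c,d,k,T$.
\item The set $\{1,2,3\}$ satisfies this condition, and no other set with at most three elements does. There are also arithmetic obstructions: even all the modes not divisible by $3$ are insufficient (Theorem \ref{explicit}).
\item If the third mode is underdamped, $\{1,2\}$ approximately controls the unperturbed bridge in large time, and a single impulse destroys this (Theorem \ref{two}).
\item For a point delay that does not involve $u$, exact controllability under all the perturbations holds if and only if $1\in J$ and $\N\setminus J$ is finite (Theorem \ref{exact}).
\end{itemize}

Generating new directions by large, short controls is the saturation method of Jurdjevic and Kupka \cite{JK} and of Agrachev and Sarychev \cite{AS}; see also \cite{GHM,BP}. The closest work we know is that of Buffe, Duca and Parada \cite{BDP}. They obtain small-time approximate controllability of Klein--Gordon equations with a power nonlinearity from suitable finite families of profiles, and they ask which other nonlinearities, and which initial families, lead to saturation. The term $w^+$ is not polynomial, it generates directions of one sign only, and the Fourier spectrum of these directions is infinite. To our knowledge, neither a positive nor a negative result was known for \eqref{LM} with a general finite set of modes.

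Several other ingredients are borrowed. Duality for controls lying in a cone goes back to Brammer \cite{Br}, and infinite convolutions of the kind used in Lemma \ref{closure} go back to Ingham \cite{I}. Acting only on a short final interval is the technique of \cite{BG}, also used in \cite{ZL}. Obstructions caused by a signed drift or a sign constraint appear in \cite{BM,PZ}. Section 4 uses a parametrization of trajectories in the spirit of flatness \cite{FLMR}.

\section{Preliminaries and abstract formulation of the problem}

Let $\X=L^2(0,1)$, $\phi_n=\sqrt2\sin n\pi x$, $\lambda_n=n^4\pi^4$ and $A\phi_n=\lambda_n\phi_n$ for $n\in\N=\{1,2,\dots\}$. The space $\X^{1/2}=H^2\cap H^1_0$ has the norm $\|\varphi\|_{1/2}=\|A^{1/2}\varphi\|$, and $\X^{-1/2}$ is its dual. A \emph{sine polynomial} is a finite combination of the $\phi_n$. The \emph{spectrum} of $g\in\X^{-1/2}$ is the set $\{n:\ip g{\phi_n}\ne0\}$. When translating a function, we extend it to an odd $2$-periodic one. Since $\X^{1/2}\subset C^1[0,1]$,
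\begin{equation}\label{hopf}
|\varphi|\le C\|\varphi\|_{1/2}\,\phi_1,\qquad\text{and hence}\qquad \|h\|_{-1/2}\le C\ip{\phi_1}h\quad\text{for }h\ge0 .
\end{equation}
For $K\subset\N$, let $E_K$ be the closed span in $\X$ of $\{\phi_n:n\in K\}$, and let $Q_K$ be the orthogonal projection onto $E_K^\perp$. It also acts on $\X^{\pm1/2}$. With $\xi^-=(-\xi)^+$, we have $Q_K\xi^+=Q_K\xi^-$ for $\xi\in E_K$.

On $Z=\X^{1/2}\times\X$, put $\mathfrak A(w,y)=(y,-dAw-cy)$ and $\B h=(0,h)$. We also write $\mathcal Lw=w''+cw'+dAw$. The first line of \eqref{sys} becomes
$$z'=\mathfrak Az+\B\big(u+p-kw^++f(t,z_t,u)\big).$$

\begin{teo}[\cite{L}]\label{lin}
The operator $\mathfrak A$ generates a strongly continuous group $S(t)$ on $Z$. The system $z'=\mathfrak Az+\B u$ is exactly controllable on every interval by controls in $L^2$ with values in $\X$.
\end{teo}

The group acts mode by mode, so it is also a group on $\X\times\X^{-1/2}$. Solutions are always mild and piecewise continuous, and the histories $\rho$ are piecewise continuous with values in $Z$. We call the data of \eqref{sys} \emph{admissible} if the following two conditions hold.
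\begin{itemize}
\item[(H1)] For every $\rho$, every $T'\in(\max(t_m,\tau_l),T]$ and every $u\in L^2(0,T';\X)$, there is exactly one solution on $[-r,T']$.
\item[(H2)] $\|f(t,\phi,u)\|\le\alpha\mathcal H(\|\phi(-r)\|)+\beta$ for some $\alpha,\beta\ge0$ and some continuous $\mathcal H\ge0$.
\end{itemize}
Well-posedness is also assumed in \cite{ZL}. Condition (H2) is the growth condition of \cite[Theorem 3.1]{ZL}. There it is imposed on $p-kw^++f$. We impose it on $f$, because the term $kw^+$ does not satisfy it.

The \emph{unperturbed bridge} is the case $p=f=0$, $\mathfrak G=0$, without impulses. Its solution starting from $z$ is denoted by $\Phi(t;z,u)$. If $\tilde z$ solves the same equation with the same control and an additional load $g$, Gronwall's inequality gives
\begin{equation}\label{gron}
\|\tilde z(t)-\Phi(t;z,u)\|\le Ce^{Ct}\Big(\|\tilde z(0)-z\|+\int_0^t\|g\|\,ds\Big),
\end{equation}
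with $C$ independent of $u$.

\begin{defi}
System \eqref{sys} is approximately (exactly) controllable by $J\subset\N$ on $[0,T]$ if, for every $\rho$, the states $z(T)$ obtained with $u\in L^2(0,T;E_J)$ are dense in $Z$ (fill $Z$). The set $J$ is \emph{robust on $[0,T]$} if approximate controllability by $J$ holds for all admissible data.
\end{defi}

\begin{defi}
A set $K\subsetneq\N$ is a \emph{barrier} if there is $\psi\in\X^{1/2}$, orthogonal to $E_K$, such that
\begin{equation}\label{bar}
\|Q_K\xi^+\|_{-1/2}\le\ip\psi{\xi^+}\qquad\text{for all }\xi\in E_K .
\end{equation}
A set $K\subset\N$ is \emph{$q$-periodic} if $n\in K$, $n'\in\N$ and $n'\equiv\pm n\pmod q$ imply $n'\in K$. It is \emph{periodic} if this holds for some $q\in\N$.
\end{defi}

By continuity, it suffices to check \eqref{bar} for sine polynomials $\xi$. We may take $\psi$ to be a nonzero sine polynomial: replace it by $2\psi_1$, where $\psi_1\perp E_K$ is such a polynomial and $\|\psi-\psi_1\|_{1/2}\le1/2$.

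\begin{prop}\label{ex}
The following sets are barriers:
\begin{itemize}
\item[(i)] every set that does not contain $1$;
\item[(ii)] $K_q=\{n:n\equiv\pm1\pmod q\}$, for $q=2$ and for every odd $q\ge3$;
\item[(iii)] every finite $K\ni1$ for which there is $x_0\in(0,1)$ at which no nonzero nonnegative element of $E_K$ vanishes.
\end{itemize}
\end{prop}

\begin{proof}
(i) By \eqref{hopf}, we can take $\psi=C\phi_1$.

(ii) For $q=2$, the elements of $E_{K_2}$ are the functions symmetric about $1/2$, so $Q_{K_2}\xi^+=0$. Let $q\ge3$ be odd, and put $a=1/q$, $\gamma=2\cos\pi a>0$ and
$$Dh(x)=h(x-a)+h(x+a)-\gamma h(1-x).$$
Then $D\phi_n=2\big(\cos n\pi a+(-1)^n\cos\pi a\big)\phi_n$. This multiplier takes finitely many values and vanishes exactly on $K_q$. Let $\xi\in E_{K_q}$ and $F=D(\xi^+)$. Then $D\xi=0$, $F\perp E_{K_q}$, and $\|Q_{K_q}\xi^+\|_{-1/2}\le C\|F\|_{-1/2}$.

On $(a,1-a)$ we have $\gamma\xi(1-x)=\xi(x-a)+\xi(x+a)$, so $F\ge0$ by subadditivity of the positive part. On $(0,a)$ we have $\xi(x+a)=\xi(a-x)+\gamma\xi(1-x)$, so
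$$F(x)=\xi^+(x+a)-\xi^+(a-x)-\gamma\xi^+(1-x)\le0 .$$
In the same way, $F\le0$ on $(1-a,1)$. Thus $bF\ge0$, where $b=\phi_1(\cos^2\pi a-\cos^2\pi x)$. The zeros of $b$ are $0,a,1-a,1$, and they are simple.

Given $\varphi\in\X^{1/2}$, let $\eta\in\mathrm{span}(\phi_1,\phi_{q-1})\subset E_{K_q}$ agree with $\varphi$ at $a$ and $1-a$. This is possible because $\phi_1$ is symmetric, $\phi_{q-1}$ is antisymmetric, and neither vanishes at $a$. Then $|\varphi-\eta|\le C\|\varphi\|_{1/2}|b|$ and $\ip\varphi F=\ip{\varphi-\eta}F$. Hence $\|F\|_{-1/2}\le C\ip bF=C\ip{Db}{\xi^+}$, and a multiple of $Db$ satisfies \eqref{bar}.

(iii) Consider, in the dual of $E_K$, the convex cone of the functionals $\ip b\cdot$ with $0\le b\in C_c^\infty(0,1)$. The evaluation at $x_0$ is an interior point of this cone. Otherwise, separation would give a nonzero $\xi\ge0$ in $E_K$ with $\xi(x_0)\le0$. This evaluation is nonzero, so it has positive coordinates in some basis $\ip{b_i}\cdot$ taken from the cone. Consequently there are $\epsilon>0$, an interval $I\ni x_0$ and continuous functions $\theta_i>0$ on $I$ such that
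$$\xi(x)=\ip{b^x}\xi\quad(x\in I,\ \xi\in E_K),\qquad b^x=\epsilon\phi_1+\sum_i\theta_i(x)b_i .$$
By \eqref{hopf} and the equality $Q_K\xi^+=Q_K\xi^-$,
$$\ip{b^x}{\xi^+}-\xi(x)^+=\min\big(\ip{b^x}{\xi^+},\ip{b^x}{\xi^-}\big)\ge\frac\epsilon C\|Q_K\xi^+\|_{-1/2}.$$
Integrate this form of Jensen's inequality against a probability density $\varpi\in C_c^\infty(I)$. The function $\int\varpi(x)b^x\,dx-\varpi$ is orthogonal to $E_K$, and a multiple of it satisfies \eqref{bar}.
\end{proof}

\section{Approximate controllability}

We first state the three results of this section.

\begin{teo}\label{main}
Let $J\subset\N$ be finite and $T>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $J$ is robust on $[0,T]$.
\item[(b)] The unperturbed bridge is approximately controllable by $J$ in every positive time.
\item[(c)] No barrier contains $J$.
\item[(d)] $J$ is not a barrier, and no periodic set containing $J$ is a barrier.
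\end{itemize}
\end{teo}

For finite sets we may therefore simply say \emph{robust}. Put
$$M_q=\{1,\,q-1,\,q+1,\,2q-1,\,2q+1\}\setminus\{0\},$$
so that $M_1=\{1,2,3\}$.

\begin{teo}\label{explicit}
\begin{itemize}
\item[(i)] A set of at most three modes is robust if and only if it is $\{1,2,3\}$.
\item[(ii)] If $J$, finite or not, is robust on some $[0,T]$, then $1\in J$ and $\gcd\{n^2-1:n\in J\}=1$. In particular, $J$ contains an even number and a multiple of $3$.
\item[(iii)] If $q$ and $q'$ are coprime, then $M_q\cup M_{q'}$ is robust. Thus the first mode and eight arbitrarily high modes suffice.
\end{itemize}
\end{teo}

\begin{teo}\label{two}
Let $J=\{1,2\}$ and $c^2<4d\lambda_3$. The unperturbed bridge is approximately controllable by $J$ on $[0,T]$ whenever $T>\pi(d\lambda_3-c^2/4)^{-1/2}$. For every $T>0$, it is not approximately controllable by $J$ once the single impulse $I_1(w,y)=-y$ is added at a time $t_1$ close enough to $T$.
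\end{teo}

The negative statements all come from one drift estimate.

\begin{prop}\label{drift}
Let $J$, finite or not, be contained in a barrier $K$. There are $\delta_0>0$ and a nonempty open set $O\subset Z$ with the following property. If $0<\delta\le\delta_0$ and $z$ has zero velocity, then $\Phi(\delta;z,u)\notin O$ for all $u\in L^2(0,\delta;E_J)$.

Consequently, the unperturbed bridge is not approximately controllable by $J$ in times at most $\delta_0$. On any $[0,T]$, approximate controllability by $J$ fails in the presence of the single impulse $I_1(w,y)=-y$ with $T-t_1\le\delta_0$.
\end{prop}

\begin{proof}
Let $\psi\ne0$ be a sine polynomial satisfying \eqref{bar}, and let $\delta\le1$. Write $z(t)=(w,w')$ for the solution, and put
$$v=Q_Kw,\qquad \xi=w-v,\qquad \mu(t)=k\ip\psi{\xi^+}\ge0,\qquad N(t)=\|v\|+\|v'\|_{-1/2}.$$
Since $Q_Ku=0$,
$$\mathcal Lv=-kQ_K\xi^++R,\qquad\|R\|\le k\|v\| .$$
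By \eqref{bar}, the right-hand side has norm at most $\mu+CN$ in $\X^{-1/2}$. Duhamel's formula in $\X\times\X^{-1/2}$, written backward from $\delta$, and Gronwall's inequality give
$$\sup_{[0,\delta]}N\le C(\|z(\delta)\|+\bar\mu),\qquad\bar\mu=\int_0^\delta\mu\,dt .$$
Testing the equation with $\psi$ gives $\frac d{dt}\ip\psi{w'}\le-\mu+CN$. As $w'(0)=0$,
$$\ip\psi{w'(\delta)}\le-\bar\mu+C_0\delta\,(\|z(\delta)\|+\bar\mu),$$
where $C_0$ does not depend on $z$, $u$ or $\delta$. Choose $\delta_0\le1$ with $C_0\delta_0<\min(1,\|\psi\|)$. Then $z(\delta)$ lies outside
$$O=\{(w,y):\ip\psi y>C_0\delta_0\|(w,y)\|\},$$
an open set that contains $(0,\psi)$. For the two consequences, note that the velocity is zero for an initial state at rest, and also just after the impulse.
\end{proof}

We turn to the positive statements. Until the end of Lemma \ref{periodic}, $J$ is a finite set containing $1$.

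Write $z\xrightarrow{t}z^*$ if there are times $\sigma_i\to t$ and controls $u_i$ with values in $E_J$ such that $\Phi(\sigma_i;z,u_i)\to z^*$. This relation is closed in $(t,z^*)$. By \eqref{gron}, such transitions can be composed, and their times add. Define
$$J^*=\{n:\ z\xrightarrow{0}z+(a\phi_n,b\phi_n)\ \text{ for all }z\in Z,\ a,b\in\Ra\}.$$
Our aim is to show that $J^*=\N$ under condition (d).

\begin{lem}\label{moves}
We have $J\subset J^*$. Moreover, for all $z\in Z$, all $t\ge0$ and all sine polynomials $\xi\in E_{J^*}$,
$$z\xrightarrow{0}z-\B\xi^+\qquad\text{and}\qquad z\xrightarrow{t}S(t)z .$$
\end{lem}

\begin{proof}
Let $n\in J$. Let $\zeta$ be the cubic with $\zeta(0)=\zeta'(0)=0$, $\zeta(\sigma)=a$ and $\zeta'(\sigma)=b$. It is bounded on $[0,\sigma]$, uniformly for $\sigma\le1$. With $u=\mathcal L(\zeta\phi_n)$, the function $\tilde w=w-\zeta\phi_n$ solves $\mathcal L\tilde w=-k(\tilde w+\zeta\phi_n)^+$ and starts from $z$. Its state at time $\sigma$ tends to $z$ as $\sigma\to0$. Hence $n\in J^*$.

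Next let $\zeta_\sigma=(\xi/(k\sigma),0)$, and let $W(t)$ be the first component of $S(t)\zeta_\sigma$. Move in time $0$ from $z$ to $z+\zeta_\sigma$, and then take $u=0$ for a time $\sigma$. Since $k\sigma W\to\xi$ uniformly on $[0,\sigma]$, the function $\tilde w=w-W$ satisfies
$$\mathcal L\tilde w=-\xi^+/\sigma+R,\qquad\|R\|\le k\|\tilde w\|+o(1/\sigma).$$
Its state at time $\sigma$ therefore tends to $z-\B\xi^+$. Both components of $S(\sigma)\zeta_\sigma$ are sine polynomials in $E_{J^*}$, so this vector can be subtracted in time $0$. Letting $\sigma\to0$ gives the first transition.

Finally, the first component of $S(t)(\phi_1,0)$ is at least $\phi_1/2$ on some interval $[0,t_*]$. By \eqref{hopf}, if $M$ is large, the first component of $S(t)\big(z-M(\phi_1,0)\big)$ is nonpositive for $t\le t_*$. All the hangers are then slack, and this linear motion solves the nonlinear equation with $u=0$. Subtracting $M(\phi_1,0)$ at the start and adding $MS(t)(\phi_1,0)$ at the end gives $z\xrightarrow{t}S(t)z$ for $t\le t_*$. Composition gives all $t$.
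\end{proof}

For $\delta>0$, let $\mathcal C_\delta\subset Z$ be the closed convex cone generated by the vectors $S(s)\B\xi$ and $-S(s)\B\xi^+$, where $0\le s\le\delta$ and $\xi\in E_{J^*}$ is a sine polynomial. Alternating the transitions of Lemma \ref{moves} and those that define $J^*$, we get
\begin{equation}\label{cone}
z\xrightarrow{\delta}S(\delta)z+\zeta\qquad\text{for all }z\in Z,\ \zeta\in\mathcal C_\delta .
\end{equation}
Let $\ell\in Z^*$ be nonpositive on $\mathcal C_\delta$, and put $\varphi(s)=\B^*S(s)^*\ell$ and $\varphi_n(s)=\ip{\varphi(s)}{\phi_n}$. Then $\varphi_n''+c\varphi_n'+d\lambda_n\varphi_n=0$, and
\begin{equation}\label{polar}
\varphi(s)\perp E_{J^*},\qquad\ip{\varphi(s)}{\xi^+}\ge0\qquad(0\le s\le\delta,\ \xi\in E_{J^*}).
\end{equation}
If $\varphi_n\equiv0$, then $\ell$ vanishes on the plane $\Ra\phi_n\times\Ra\phi_n$, which is spanned by the vectors $S(s)\B\phi_n$.

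Let $\Psi$ be the set of sine polynomials $\psi\perp E_{J^*}$ such that $\ip\psi{\xi^+}\ge0$ for all $\xi\in E_{J^*}$.

\begin{lem}\label{closure}
If $g\in\X^{-1/2}$ and $\ip g\psi=0$ for all $\psi\in\Psi$, then the spectrum of $g$ is contained in $J^*$.
\end{lem}

\begin{proof}
Fix $n_0$ in the spectrum of $g$, and let $\delta,\ell,\varphi$ be as above. The functions $y_n(s)=e^{cs/2}\varphi_n(s)$ satisfy $y_n''=-\omega_n^2y_n$, where $\omega_n^2=d\lambda_n-c^2/4$. Choose $N\ge n_0$ so that $\omega_j>0$ for $j>N$ and $\sum_{j>N}\pi/\omega_j<\delta/3$. Let $\eta$ be the infinite convolution of the uniform probability measures on $[-\pi/\omega_j,\pi/\omega_j]$, $j>N$. It is an even probability measure supported in $[-\delta/3,\delta/3]$, and
$$\int y_n(s+\sigma)\,d\eta(\sigma)=\gamma_ny_n(s),\qquad\gamma_n=\prod_{j>N}\frac{\sin(\pi\omega_n/\omega_j)}{\pi\omega_n/\omega_j},$$
where a factor is read as $1$ if $\omega_n=0$. For $n>N$ we have $\gamma_n=0$. For $n\le N$, the number $\omega_n$ is either imaginary or in $[0,\omega_{N+1})$, so $\gamma_n>0$.

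By \eqref{polar}, for $s\in[\delta/3,2\delta/3]$,
$$\int e^{c(s+\sigma)/2}\varphi(s+\sigma)\,d\eta(\sigma)=\sum_{n\le N}\gamma_ny_n(s)\phi_n\in\Psi .$$
Hence $\sum_{n\le N}\gamma_n\ip g{\phi_n}y_n(s)=0$ on this interval. The nonzero $y_n$ are eigenfunctions of $d^2/ds^2$ with distinct eigenvalues, so $y_{n_0}\equiv0$.

Thus every $\ell$ that is nonpositive on $\mathcal C_\delta$ vanishes on $\Ra\phi_{n_0}\times\Ra\phi_{n_0}$. By the Hahn--Banach theorem, this plane lies in $\mathcal C_\delta$. Letting $\delta\to0$ in \eqref{cone} gives $n_0\in J^*$.
\end{proof}

\begin{lem}\label{alt}
Let $K\subsetneq\N$, and let $\Sigma$ be a compact subset of the unit sphere of $Q_K\X^{-1/2}$. Assume that every $\psi\in\Psi$ is nonnegative on $\Sigma$, and that the closed convex cone generated by $\Sigma$ contains $Q_K\xi^+$ for every sine polynomial $\xi\in E_K$. Then either $K$ is a barrier, or some $g\in\Sigma$ has its spectrum in $J^*$.
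\end{lem}

\begin{proof}
Suppose that $0$ is not in the closed convex hull of $\Sigma$. Then some $\psi\in Q_K\X^{1/2}$ is at least $1$ on $\Sigma$. The set $\{g:\|g\|_{-1/2}\le\ip g\psi\}$ is a closed convex cone containing $\Sigma$, so \eqref{bar} holds.

Otherwise, by compactness, $0$ is the barycenter of a probability measure on $\Sigma$. Each $\psi\in\Psi$ is continuous and nonnegative on $\Sigma$ and has integral zero, so it vanishes on the support of this measure. Apply Lemma \ref{closure} to a point $g$ of the support.
\end{proof}

The next three lemmas show that $J^*$ is periodic unless $J$ is a barrier, and that a periodic $J^*$ is either $\N$ or a barrier.

\begin{lem}\label{finite}
If $J$ is not a barrier, then $M_q\subset J^*$ for some $q$.
\end{lem}

\begin{proof}
For $x\in[0,1]$, define $e_x\in\X^{-1/2}$ by $\ip{e_x}\varphi=(\varphi/\phi_1)(x)$, taking the limit at the endpoints. Let $\mathcal G$ consist of the functions $\xi^+$, where $\xi\in E_J$ changes sign, and of the nonempty finite sums $\sum c_ie_{x_i}$ with $c_i>0$.

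\emph{Step 1. For each $G\in\mathcal G$ there are arbitrarily large $q$ such that the spectrum of $G$ contains $M_q\setminus\{1\}$.} In particular, $Q_JG\ne0$.

Given finitely many points $x_i$, Dirichlet's theorem provides even integers $q\to\infty$ along which the distance from each $qx_i$ to $2\mathbb Z$ tends to $0$. Along this sequence,
\begin{equation}\label{dir}
\phi_{jq\pm1}(x_i)\to\pm\phi_1(x_i),\qquad j=1,2 .
\end{equation}
This settles the case $G=\sum c_ie_{x_i}$ when all the $x_i$ are interior. If some $x_i$ is an endpoint, then $\ip{e_{x_i}}{\phi_n}=n$ for odd $n$, while the interior terms are bounded. So $\ip G{\phi_n}>0$ for all large odd $n$.

Now let $G=\xi^+$. Let $\nu$ be the least order of a zero in $(0,1)$ at which $\xi$ changes sign, and let $x_i$ be the zeros of this order in $(0,1)$. The number $\nu$ is odd. The odd periodic extension of $\xi^+$ is piecewise smooth and of class $C^{\nu-1}$, and it is smooth near $0$ and $1$. On $(0,1)$, its $\nu$-th derivative jumps only at the $x_i$, by $c_i=|\xi^{(\nu)}(x_i)|>0$. Integrating by parts $\nu+1$ times,
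$$(-1)^{(\nu+1)/2}(n\pi)^{\nu+1}\ip{\xi^+}{\phi_n}=\sum_ic_i\phi_n(x_i)+o(1),$$
and \eqref{dir} applies again.

\emph{Step 2. Compactness.} Let $\Sigma$ be the closure of the set of unit vectors $Q_J\xi^+/\|Q_J\xi^+\|_{-1/2}$, where $\xi\in E_J$ changes sign. We show that $\Sigma$ is compact and consists of positive multiples of vectors $Q_JG$ with $G\in\mathcal G$.

Take a sequence of sign-changing $\xi_i\in E_J$. We may assume that $\|\xi_i\|=1$ and $\xi_i\to\xi$. If $\xi$ changes sign, the corresponding unit vectors converge to the one given by $\xi$. If not, we may assume $\xi\le0$, because $Q_J\xi_i^+=Q_J\xi_i^-$. The function $\xi/\phi_1$ is a nonzero polynomial in $\cos\pi x$, and it is the uniform limit of $\xi_i/\phi_1$. So a subsequence of the probability measures $\phi_1\xi_i^+dx/\ip{\phi_1}{\xi_i^+}$ converges weakly to a probability measure $\sum c_j\delta_{x_j}$ carried by its finitely many zeros in $[0,1]$.

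The map $\varphi\mapsto\varphi/\phi_1$ is compact from $\X^{1/2}$ to $C[0,1]$. Therefore $\xi_i^+/\ip{\phi_1}{\xi_i^+}$ converges to $G=\sum c_je_{x_j}$ in the norm of $\X^{-1/2}$. As $Q_JG\ne0$, the unit vectors converge to $Q_JG/\|Q_JG\|_{-1/2}$.

\emph{Step 3.} Since $J\subset J^*$, every $\psi\in\Psi$ is nonnegative on $\Sigma$. Also $Q_J\xi^+=0$ when $\xi\in E_J$ does not change sign. Lemma \ref{alt} with $K=J$ gives $G\in\mathcal G$ such that the spectrum of $Q_JG$ lies in $J^*$. By Step 1, $M_q\subset J^*$ for some $q$.
\end{proof}

\begin{lem}\label{period}
If $M_q\subset J^*$, then $J^*$ is $q$-periodic.
\end{lem}

\begin{proof}
Put $\chi=\cos q\pi x$. We use the identity $2\phi_n\cos j\pi x=\phi_{n+j}+\phi_{n-j}$, with $\phi_{-n}=-\phi_n$ and $\phi_0=0$. It shows that $\phi_1P(\chi)\in E_{J^*}$ for every polynomial $P$ of degree at most two.

Let $\psi\in\Psi$. By mollification, every continuous $h\ge0$ on $[-1,1]$ is a uniform limit of nonnegative combinations of the functions $s\mapsto(\epsilon^2-(s-a)^2)^+$. Hence $\ip\psi{\phi_1h(\chi)}\ge0$. Apply this to $\|h\|_\infty\pm h$ and use $\psi\perp\phi_1$. We obtain $\ip\psi{\phi_1h(\chi)}=0$ for every continuous $h$. By Lemma \ref{closure}, all the functions $\phi_1h(\chi)$ belong to $E_{J^*}$.

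Now let $n\in J^*$ and $\xi=n\phi_1\pm\phi_n$, which is nonnegative. As $M\to\infty$,
$$\big(\xi-M\phi_1(a-\chi)^+\big)^+\to\xi\,\mathbf 1_{\{\chi\ge a\}}\quad\text{in }\X,$$
so $\ip\psi{\xi\mathbf 1_{\{\chi\ge a\}}}\ge0$. Integration over $a\in[-1,1]$ gives $\ip\psi{\xi(1+\chi)}\ge0$. Since $\psi$ is orthogonal to $\xi$ and to $\phi_1\chi$, this reads $\pm\ip\psi{\phi_n\chi}\ge0$. Thus $\phi_n\chi$ is orthogonal to $\Psi$. By Lemma \ref{closure}, $J^*$ contains $n+q$, and also $|n-q|$ if $n\ne q$. This implies $q$-periodicity.
\end{proof}

\begin{lem}\label{periodic}
If $J^*$ is periodic and $J^*\ne\N$, then $J^*$ is a barrier.
\end{lem}

\begin{proof}
Let $q$ be a period and $Q=Q_{J^*}$. We fold the deck into $q$ pieces. For $0\le y\le1/q$ and $0\le i<q$, put
$$x_i(y)=\frac iq+y\quad(i\text{ even}),\qquad x_i(y)=\frac{i+1}q-y\quad(i\text{ odd}).$$
The map $Uh(y)=(h(x_i(y)))_i$ is unitary from $\X$ onto $L^2(0,1/q;\Ra^q)$. It commutes with the positive part, taken componentwise.

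The Fourier multiplier of $Q$ extends to an even $q$-periodic function on $\mathbb Z$. So $Q$ is a linear combination of the translations by multiples of $2/q$. Modulo $2$, these translations permute the points $\pm x_i(y)$, in a way that does not depend on $y$. Therefore $UQh(y)=\Pi\,Uh(y)$ for a constant orthogonal projection $\Pi$ of $\Ra^q$.

The map $a\mapsto\Pi a^+$ is linear on the intersection of $\ker\Pi$ with each closed orthant, and these intersections are polyhedral cones. Hence there is a finite, possibly empty, family of nonzero vectors $\kappa^j=\Pi(a^j)^+$ with $a^j\in\ker\Pi$, whose nonnegative combinations include every $\Pi a^+$ with $a\in\ker\Pi$. Put
$$g_j(y)=\sum_i\kappa^j_i\,\delta_{x_i(y)}\in\X^{-1/2}.$$
These distributions annihilate $\phi_n$ for $n\in J^*$, so $Qg_j(y)=g_j(y)$. For a sine polynomial $\xi\in E_{J^*}$,
$$Q\xi^+=\int_0^{1/q}\sum_i\big(\Pi(U\xi(y))^+\big)_i\,\delta_{x_i(y)}\,dy$$
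lies in the closed convex cone generated by the $g_j(y)$. If $\psi\in\Psi$, testing with $\xi=U^{-1}(\theta a^j)\in E_{J^*}$ for scalar functions $\theta\ge0$ shows that $\ip{g_j(y)}\psi\ge0$.

Each curve $g_j$ is of class $C^1$ from $[0,1/q]$ to $\X^{-1/2}$, because $H^2\subset C^{1,1/2}$. It does not vanish for $0<y<1/q$. At $y=0$ and at $y=1/q$, each point $x_i(y)$ either meets exactly one other point, which has the opposite velocity, or reaches an end of the deck alone. If $g_j$ and $g_j'$ both vanished there, the two coefficients of each pair would have zero sum and zero difference. The coefficient of a lone point would also vanish, since $\varphi_x(0)$ and $\varphi_x(1)$ are arbitrary for $\varphi\in\X^{1/2}$. This contradicts $\kappa^j\ne0$.

Hence each $g_j/\|g_j\|_{-1/2}$ extends continuously to $[0,1/q]$. The union $\Sigma$ of these compact arcs satisfies the hypotheses of Lemma \ref{alt} with $K=J^*$. No $g\in\Sigma$ has its spectrum in $J^*$, because $Qg=g\ne0$. So $J^*$ is a barrier.
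\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{drift}, each of (a) and (b) implies (c); the data used there are admissible. Clearly (c) implies (d).

Assume (d). Then $1\in J$ by Proposition \ref{ex}(i). By Lemmas \ref{finite} and \ref{period}, $J^*$ is a periodic set containing $J$. By Lemma \ref{periodic}, $J^*=\N$. It remains to show that $J^*=\N$ implies robustness on every $[0,T]$, which gives both (a) and (b).

If $J^*=\N$, then $z\xrightarrow0z^*$ for all $z,z^*\in Z$, by density. Fix admissible data, a history $\rho$ and a target $z^*$. Let $\bar z$ be the solution of \eqref{sys} with $u=0$. Choose $\sigma_i\to0$ and controls $u_i$ such that $\Phi(\sigma_i;\bar z(T),u_i)\to z^*$. In \eqref{sys}, use the control that is $0$ before $T-\sigma_i$ and $u_i(t-T+\sigma_i)$ afterwards, and call the solution $z_i$.

For large $i$ we have $T-\sigma_i>\max(t_m,\tau_l,T-r)$. By (H1), $z_i=\bar z$ on $[-r,T-\sigma_i]$. By (H2), the load $p+f$ is then bounded on $[T-\sigma_i,T]$, uniformly in $i$. So \eqref{gron} gives
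$$\|z_i(T)-\Phi(\sigma_i;\bar z(T),u_i)\|\le C\big(\|\bar z(T-\sigma_i)-\bar z(T)\|+\sigma_i\big)\to0 .$$
Hence $z_i(T)\to z^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
(ii) If a prime $q$ divides all the numbers $n^2-1$ with $n\in J$, then $J\subset K_q$. The claim follows from Propositions \ref{ex} and \ref{drift}.

(iii) By Lemma \ref{period}, $J^*$ is both $q$-periodic and $q'$-periodic. Given $n$, choose $n'\in\N$ with $n'\equiv1\pmod q$ and $n'\equiv n\pmod{q'}$. Then $n'\in J^*$, and so $n\in J^*$. Thus $J^*=\N$, which implies robustness by the previous proof.

(i) The set $M_1=\{1,2,3\}$ is robust by (iii) with $q=q'=1$. A set with fewer than three elements lies in a triple other than $M_1$, so it suffices to show that a robust triple is $M_1$. By (ii), such a triple is $\{1,\nu,n\}$ with $1<\nu<n$, where $\nu$ and $n$ are not both odd. By Proposition \ref{ex}(iii), every $x_0\in(0,1)$ is a zero of a nonnegative function
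$$\xi=\phi_1+a\phi_\nu+b\phi_n .$$
(The coefficient of $\phi_1$ in a nonzero nonnegative function is positive, and we have normalized it.)

Put $v_j=(\phi_\nu/\phi_1)(j/n)$ for $1\le j<n$, and take $x_0=j/n$. Then $1+av_j=0$ and $1+av_i\ge0$ for all $i$. So $v_j\ne0$ and $v_i/v_j\le1$. It follows that all the positive $v_j$ are equal, and so are all the negative ones. Since no $v_j$ vanishes, $\nu$ and $n$ are coprime. Multiplication by $\nu$ then permutes the nonzero residues modulo $n$, which gives $\prod_j|v_j|=1$.

If $\nu$ is even, then $v_{n-j}=-v_j$, so all the $|v_j|$ are equal. If $\nu$ is odd, then $n$ is even, and the $|v_j|$ take at most two values, one of which is $|v_{n/2}|=1$. In both cases the product forces $|v_j|=1$ for all $j$. In particular $\sin(\nu\pi/n)=\sin(\pi/n)$, so $\nu=n-1$.

Suppose that $n\ge4$, and take $x_0=1/n$. Since $v_1=v_3=1$, we have $a=-1$, and $\xi$ vanishes at both $1/n$ and $3/n$. As $\xi\ge0$, its derivative vanishes there too. But
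$$\xi_x(j/n)=\sqrt2\,\pi n\big(\cos(j\pi/n)-b\big)\qquad\text{for }j=1,3,$$
and these two numbers differ. Therefore $n=3$ and $\nu=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
By Theorems \ref{explicit}(i) and \ref{main}, $\{1,2\}$ lies in a barrier. So the negative statement follows from Proposition \ref{drift}.

For the positive statement, take $\delta\in(\pi/\omega_3,T)$, where $\omega_3^2=d\lambda_3-c^2/4$. Let $\ell$ be nonpositive on $\mathcal C_\delta$. Since $\phi_1(\cos\pi x-a)\in E_J$, condition \eqref{polar} gives
$$F(s,a):=\ip{\varphi(s)}{\phi_1(\cos\pi x-a)^+}\ge0\qquad(0\le s\le\delta,\ |a|\le1).$$
Moreover,
$$\int_{-1}^1F(s,a)\,da=\tfrac12\ip{\varphi(s)}{\phi_1(1+\cos\pi x)^2}=\tfrac18\varphi_3(s).$$
A nonzero solution of the equation for $\varphi_3$ changes sign on every interval longer than $\pi/\omega_3$. Hence $\varphi_3\equiv0$, and so $F\equiv0$. The functions $\phi_1$ and $\phi_1(\cos\pi x-a)^+$ span a dense subspace of $\X$. Thus $\varphi\equiv0$, $\ell=0$ and $\mathcal C_\delta=Z$.

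By \eqref{cone}, $z\xrightarrow\delta z^*$ for all $z,z^*$. Take for $z$ the uncontrolled state at time $T-\delta$. Apply the corresponding controls $u_i$ on $[T-\sigma_i,T]$, with $u=0$ before. By \eqref{gron}, the final states tend to $z^*$.
\end{proof}

\section{Exact controllability}

As in \cite[Section 4]{ZL}, we now take $f$ independent of the control. We also restrict it to a point delay,
\begin{equation}\label{point}
f(t,z_t,u)=f_0(t,z(t-r)).
\end{equation}
This class is narrower than the Lipschitz functionals of \cite{ZL}. In exchange, no smallness is required beyond what may be needed for (H1).

\begin{teo}\label{exact}
Let $J\subset\N$ and $T>0$. System \eqref{sys} is exactly controllable by $J$ on $[0,T]$ for all admissible data satisfying \eqref{point} if and only if $1\in J$ and $\N\setminus J$ is finite.
\end{teo}

\begin{proof}
\emph{Necessity.} If $1\notin J$, Propositions \ref{ex}(i) and \ref{drift} apply. Suppose that $\N\setminus J$ is infinite, and start the unperturbed bridge from $0$. For $n\notin J$, Duhamel's formula gives
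$$|\ip{w'(T)}{\phi_n}|\le C\int_0^T|\ip{w^+}{\phi_n}|\,dt .$$
Since $w^+$ is bounded in $H_0^1$, we get $\sum_{n\notin J}n^2\ip{w'(T)}{\phi_n}^2<\infty$. Not every velocity in $\X$ satisfies this.

\emph{Sufficiency.} Put $Q=Q_J$ and $Y=Q\X$, a finite-dimensional space. We first construct a smooth, globally Lipschitz map $W$ from $Y\times Y$ to a finite-dimensional subspace of $C_c^\infty(0,1)$ such that
\begin{equation}\label{flat}
QW(v,\gamma)=v,\qquad Q\big(W(v,\gamma)^+\big)=\gamma .
\end{equation}
If $Y=\{0\}$, take $W=0$. Otherwise, note that every nonzero element of $Y$ changes sign, being orthogonal to $\phi_1$. By separation, $0$ is interior to the convex hull of the vectors $Q\delta_x$, $0<x<1$, and hence to the convex hull of finitely many of them. This property is stable under small perturbations. So there are two finite families $(b_{1,i})_i$ and $(b_{2,i})_i$ of nonnegative test functions, all with disjoint supports, such that $0$ is interior to the convex hull of $(Qb_{j,i})_i$ for $j=1,2$.

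For each $j$, choose linear forms $\Lambda_{j,i}$ on $Y$ with $\sum_i\Lambda_{j,i}(y)Qb_{j,i}=y$. Choose also numbers $a_{j,i}\ge\|\Lambda_{j,i}\|$ with $\sum_ia_{j,i}Qb_{j,i}=0$, by scaling a relation with positive coefficients. Then
$$R_j(y)=\sum_i\Big(\Lambda_{j,i}(y)+a_{j,i}\sqrt{1+\|y\|^2}\Big)b_{j,i}$$
is nonnegative and $QR_j(y)=y$. The map $W(v,\gamma)=R_1(\gamma)-R_2(\gamma-v)$ satisfies \eqref{flat}, because the two terms have disjoint supports.

Now fix $T_0\in(\max(t_m,\tau_l,T-r),T)$, and take $u=0$ before $T_0$. By (H1), the solution up to $T_0$ is the uncontrolled one, $\bar z$. On $[T_0,T]$, the load $P=p+f_0(\cdot,\bar z(\cdot-r))$ is thus a known bounded function. It suffices to find $w=\xi+v$, with $\xi(t)\in E_J$ and $v(t)\in Y$, that joins $\bar z(T_0)$ to the target $z^*$ and satisfies
\begin{equation}\label{ode}
\mathcal L\xi\in L^2(T_0,T;E_J),\qquad\mathcal Lv=QP-kQ(\xi+v)^+ .
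\end{equation}
Indeed, $u=\mathcal Lw+kw^+-P$ is then an $L^2$ control with values in $E_J$. Divide $[T_0,T]$ into five intervals.

On the first interval, use Theorem \ref{lin}, projected onto $E_J$, to bring $(\xi,\xi')$ from $(I-Q)\bar z(T_0)$ to $0$. Let $v$ solve the ordinary differential equation in \eqref{ode}, starting from $Q\bar z(T_0)$.

On the second interval, put $\xi=\theta(t)(I-Q)W(v,0)$, where $\theta$ is smooth, equal to $0$ near the left end and to $1$ near the right end. The equation for $v$ is globally Lipschitz, so it can be continued. Near the right end, $w=W(v,0)$.

On the fifth and fourth intervals, make the same construction backward in time from $z^*$. Near the left end of the fourth interval we again have $w=W(v,0)$.

The third interval must join two given values of $(v,v')$. The finite-dimensional system $\mathcal Lv=QP-k\gamma$ is controllable by $\gamma$ with values in $Y$. By density, we can take $\gamma$ smooth and compactly supported inside the interval. Put $w=W(v,\gamma)$ there. By \eqref{flat}, the equation for $v$ in \eqref{ode} holds.

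The state $(w,w')$ is continuous at the four junctions. On the three middle intervals, $v$ is of class $H^2$ in time, so $\xi$ is of class $H^2$ with values in a finite-dimensional subspace of $D(A)$. Hence \eqref{ode} holds on all of $[T_0,T]$, and $z(T)=z^*$.
\end{proof}

\section{Conclusions and remarks}

For the perturbations considered here, the approximate controllability studied in \cite{ZL} survives the reduction of the control to three scalar inputs acting on the lowest modes. It does not survive a reduction to any two modes. The missing modes are moved entirely by the slackening of the hangers. The same mechanism limits what can be done: an inequality of the form \eqref{bar} creates a drift of one sign, and for finite sets of modes there is no other obstruction. Theorem \ref{two} shows that robustness under impulses is a stronger property than controllability on the same interval. For exact controllability under all admissible perturbations with a point delay, the first mode must be kept and only finitely many others can be given up.

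Some questions remain open. Condition (d) of Theorem \ref{main} involves infinitely many periods, and we do not have an algorithm that decides it for a general finite set. We have not determined the least control time for the modes $\{1,2\}$. It would also be interesting to have a criterion for control profiles that are not eigenfunctions, and for non-instantaneous impulses.

\end{document}
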